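# A short proof of the classification of refinement operators in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** Many algorithms for learning description logic concepts search with a refinement operator. Lehmann and Hitzler determined which combinations of completeness, weak completeness, finiteness, properness and non-redundancy such an operator can have in $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. We give a short, self-contained proof of their theorem that treats the four languages at once. Both impossibility results follow by counting from one elementary lemma, without role depth, the tree model property or the modification of models. The operators needed for the positive results come from one list of concepts. The argument also identifies the TBoxes relative to which the classification holds.

**Keywords** Description logics · Refinement operators · Concept learning · Inductive logic programming · Boolean algebras

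## 1 Introduction and motivation

Description logics (DLs) supply the formal basis of the ontology language OWL. Writing an ontology by hand is costly, so one would like to learn its concept definitions from examples. A method inherited from Inductive Logic Programming starts with the most general concept and specialises it step by step. The permitted steps are given by a *refinement operator*.

A good operator would reach every concept, offer finitely many choices at each step, always make progress, and never reach a concept along two routes. These demands conflict. The main theorem of Lehmann and Hitzler (2010, Theorem 2) lists the five best compromises for four expressive DLs.

The hard part of their proof shows that finitely many concepts strictly below $\top$ cannot between them subsume all concepts strictly below $\top$. They bound the role depth of the given concepts and then analyse their models, in one way for $\mathcal{ALC}$ and $\mathcal{ALCQ}$ and in another for $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. We show that the given concepts need not be examined at all. There are infinitely many concepts strictly below $\top$ of which any two have $\top$ as their disjunction, and a concept strictly below $\top$ can subsume at most one of them. The same family also settles the conflict between completeness and non-redundancy.

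Sections 2 and 3 fix the terminology. Section 4 contains the whole proof and leads up to the classification, Theorem 1. Section 5 compares the proof with the original one, Sect. 6 credits earlier work, and Sect. 7 concludes.

## 2 Description logics

Concepts of $\mathcal{ALC}$ are built from concept names, $\top$ and $\bot$ by means of $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, where $r$ is a role name. An interpretation $\mathcal I$ maps concepts to subsets of a non-empty domain and role names to binary relations on it. The concepts $\top$ and $\bot$ denote the domain and the empty set, and $\neg,\sqcap,\sqcup$ denote complement, intersection and union. The concept $\exists r.C$ (respectively $\forall r.C$) holds at an element if $C$ holds at some (respectively all) of its $r$-successors. We write $\exists r^n$ for $n$ repetitions of $\exists r$.

Throughout, $\mathcal L$ is a countable concept language that contains $\mathcal{ALC}$, has at least one role name $r$, and is closed under $\neg$, $\sqcap$ and $\sqcup$. This covers $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$ over finite or countably infinite vocabularies. Lehmann and Hitzler also work with countably many concepts, and they assume a role name in the proof of their Proposition 4.

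**Definition 1 (Subsumption, weak equality)** We write $C\sqsubseteq D$, and say that $D$ *subsumes* $C$, if $C^{\mathcal I}\subseteq D^{\mathcal I}$ for every $\mathcal I$. Mutual subsumption is called *equivalence* and written $C\equiv D$. The notation $C\sqsubset D$ means $C\sqsubseteq D$ and $C\not\equiv D$. Two concepts are *weakly equal* if they differ at most in the order of the arguments of conjunctions and disjunctions.

The *length* $|C|$ is the number of symbols in $C$. Weakly equal concepts are equivalent and have the same length.

## 3 Refinement operators

The following notions are those of Lehmann and Hitzler (2010).

**Definition 2 (Refinement operator, chain)** A *downward refinement operator* $\rho$ assigns to each $C\in\mathcal L$ a set $\rho(C)\subseteq\mathcal L$ of concepts subsumed by $C$. A *chain* from $C_0$ to $C_n$ is a sequence $C_0,\dots,C_n$, with $n\ge0$, such that $C_i\in\rho(C_{i-1})$ for $1\le i\le n$. It *goes through* $C_1,\dots,C_n$. The set of endpoints of chains from $C$ is written $\rho^*(C)$.

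Each member of a chain subsumes all later members.

**Definition 3 (Properties of refinement operators)** A downward refinement operator $\rho$ is

- *finite* if every set $\rho(C)$ is finite;
- *proper* if $D\in\rho(C)$ implies $D\sqsubset C$;
- *complete* if, whenever $D\sqsubset C$, some member of $\rho^*(C)$ is equivalent to $D$;
- *weakly complete* if the preceding condition holds for $C=\top$;
- *redundant* if there are two chains with the same starting point and weakly equal endpoints, and a concept that exactly one of them goes through.

The classification is stated under the following hypothesis, which comes from their Proposition 7:

> **(H)** For every $C$, only finitely many members of $\rho^*(C)$ are equivalent to $\bot$.

*Upward* operators, their properties and their version of (H) are obtained by reversing $\sqsubseteq$ and exchanging $\top$ with $\bot$.

## 4 Analysing the combinations of properties

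We first exclude two combinations of properties and then realise everything that is left. Operators are downward until the last paragraph of the proof of Theorem 1.

**Lemma 1** *There are concepts $Q_1,Q_2,\ldots\sqsubset\top$ such that every concept $C\sqsubset\top$ subsumes $Q_n$ for at most one $n$. In particular, the $Q_n$ are pairwise incomparable.*

*Proof* The concept $P_n=\exists r^n.\top$ holds where an $r$-walk with $n$ edges starts, so $P_{n+1}\sqsubseteq P_n$. The subsumption is strict, as the first point of a path with exactly $n$ edges shows. Put
$$Q_n=\neg P_n\sqcup P_{n+1}.$$
Strictness gives $Q_n\sqsubset\top$. For $m<n$ we have
$$P_n\sqsubseteq P_{m+1}\sqsubseteq Q_m\qquad\text{and}\qquad\neg P_n\sqsubseteq Q_n .$$
A concept subsuming both $Q_m$ and $Q_n$ therefore subsumes $P_n\sqcup\neg P_n\equiv\top$. For the last claim, take $C=Q_n$. □

**Proposition 1 (Weakly complete and proper operators)** *A weakly complete and proper operator $\rho$ is not finite.*

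*Proof* For each $n$, choose a chain from $\top$ to a concept equivalent to $Q_n$. Since $Q_n\sqsubset\top$, the chain has a first step, to some $F_n\in\rho(\top)$. Then $Q_n\sqsubseteq F_n$, and $F_n\sqsubset\top$ by properness. By Lemma 1 the $F_n$ are pairwise distinct, so $\rho(\top)$ is infinite. □

**Proposition 2 (Complete operators)** *A complete operator satisfying* (H) *is redundant.*

*Proof* The $Q_n$ are pairwise incomparable, so $\bot\sqsubset Q_n\sqsubset\top$. For each $n$, completeness gives a chain from $\top$ through some $E_n\equiv Q_n$ to a concept equivalent to $\bot$. By (H), two of these chains have the same endpoint, say those numbered $m$ and $n$. The first goes through $E_m$. The second does not, because all its members are comparable with $E_n$. □

It remains to supply examples.

**Proposition 3 (Attainable combinations)** *There are operators $\rho_1,\dots,\rho_5$ satisfying* (H) *such that*

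1. *$\rho_1$ is complete and finite;*
2. *$\rho_2$ is complete and proper;*
3. *$\rho_3$ is weakly complete, non-redundant and finite;*
4. *$\rho_4$ is weakly complete, non-redundant and proper;*
5. *$\rho_5$ is non-redundant, finite and proper.*

*Proof* Let $D_1,D_2,\dots$ list exactly one concept from each equivalence class other than that of $\top$. Let $T_1=\top$ and $T_{k+1}=T_k\sqcap\top$. Define
$$
\begin{aligned}
\rho_1(C)&=\{C\sqcap\top\}\cup\{D_k\mid D_k\sqsubset C,\ k\le|C|\}&&\text{for }C\not\equiv\bot,\\
\rho_2(C)&=\{D_k\mid D_k\sqsubset C\}&&\text{for all }C,\\
\rho_3(T_k)&=\{T_{k+1},D_k\}&&\text{for each index }k\text{ of the list},\\
\rho_4(\top)&=\{D_1,D_2,\dots\}.
\end{aligned}
$$
All other values, including all values of $\rho_5$, are empty. By inspection, these are downward operators, $\rho_1,\rho_3,\rho_5$ are finite, and $\rho_2,\rho_4,\rho_5$ are proper.

*Hypothesis* (H). The only concept equivalent to $\bot$ that a step can produce is the one on the list. Hence $\rho_i^*(C)$ contains at most two such concepts, counting $C$ itself.

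*Completeness.* If $D\sqsubset C$, then $C\not\equiv\bot$ and $D\equiv D_k$ for some $k$. From $C$, the operator $\rho_2$ reaches $D_k$ at once, and $\rho_1$ reaches it after appending $\sqcap\,\top$ to $C$ a total of $k$ times. The operators $\rho_3$ and $\rho_4$ reach every $D_k$ from $\top$, so they are weakly complete.

*Non-redundancy.* For each of $\rho_3,\rho_4,\rho_5$, the steps form a tree with root $\top$ whose nodes are among the $T_k$ and $D_k$. No two nodes are weakly equal: the $T_k$ have different lengths, and each $D_k$ is inequivalent to every other node. Two chains from the same node with weakly equal endpoints thus have the same endpoint, and so coincide. A chain starting outside the tree has no steps. □

The three propositions combine into the theorem of Lehmann and Hitzler.

**Theorem 1 (Classification of refinement operators)** *Let $\mathcal L$ be $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$, $\mathcal{SROIQ}$, or any other language as in Sect. 2. Among completeness, weak completeness, finiteness, properness and non-redundancy, the maximal sets of properties that an operator satisfying* (H) *can have are exactly*

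1. {*weakly complete, complete, finite*},
2. {*weakly complete, complete, proper*},
3. {*weakly complete, non-redundant, finite*},
4. {*weakly complete, non-redundant, proper*},
5. {*non-redundant, finite, proper*}.

*This holds for downward and for upward operators.*

*Proof* Completeness implies weak completeness, so Proposition 3 realises all five sets. None of them contains another. It therefore suffices to show that the properties of any operator satisfying (H) lie within one of them.

An operator that is not weakly complete is not complete either, so its properties lie within set 5. A weakly complete operator lacks finiteness or properness by Proposition 1, and it lacks completeness or non-redundancy by Proposition 2. Sets 1–4 are the four ways of omitting one property from each of these two pairs.

For upward operators, reverse $\sqsubseteq$ and exchange $\top$ with $\bot$ and $\sqcap$ with $\sqcup$. Since negation reverses subsumption, the concepts $\neg Q_n$ satisfy the reversed Lemma 1. The remaining proofs then apply word for word. □

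This finishes the proof. Lehmann and Hitzler add two variants of the theorem in their Remarks 2 and 3. We obtain both, the first in a sharper form.

*Remark 1 (Subsumption relative to a TBox)* Fix a TBox $\mathcal T$, that is, a finite set of concept inclusions and equivalences, and define $\sqsubseteq$ and $\equiv$ using only the models of $\mathcal T$. Proposition 3 holds with the same proof, although the list of the $D_k$ may now be finite or empty. Moreover, *the classification holds relative to $\mathcal T$ if and only if there are infinitely many equivalence classes of concepts.*

If there are finitely many classes, then $\rho_2$ is complete, proper and finite, so the classification fails.

Otherwise, call a concept *large* if it subsumes infinitely many pairwise inequivalent concepts. Then $\top$ is large. Given a large $P$, choose $X$ with $\bot\sqsubset X\sqsubset P$ and put $X'=P\sqcap\neg X$, so that also $X'\sqsubset P$. Every $Y\sqsubseteq P$ is equivalent to $(Y\sqcap X)\sqcup(Y\sqcap X')$, so $X$ or $X'$ is large. Repeating this step gives an infinite sequence $P_1\sqsupset P_2\sqsupset\cdots$. Such a sequence is all that the proof of Lemma 1 needs, and the rest of the argument is unchanged.

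*Remark 2 (Syntactic equality)* Theorem 1 remains true if redundancy is defined with identical endpoints in place of weakly equal ones. The chains found in Proposition 2 have identical endpoints, and a non-redundant operator stays non-redundant under this change.

## 5 Strengths and limitations of the proof

Numbered results described as "theirs" are those of Lehmann and Hitzler (2010).

**Simplicity** Their counterpart of Proposition 1 rests on two model-theoretic lemmas. Their Lemma 1 passes to a tree model, lengthens a longest path, and argues that a concept of small role depth cannot detect the change. The tree model property fails for $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. Their Lemma 2 therefore introduces a second family of concepts, using inverse roles and number restrictions to isolate a path, and goes through the role constructors again.

None of these steps occurs in Sect. 4, and no outside result replaces them. The only interpretations we construct are finite paths. The same lemma serves both impossibility results, and the intermediate classification without weak completeness (their Theorem 1) is not needed.

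**Generality** The concept $C$ in Lemma 1 is arbitrary, so nominals, inverse roles, number restrictions and the universal role require no attention. We also do not need the number of concepts of each length to be finite.

**The hypothesis** The example operators in their Propositions 3, 5, 9 and 10 each reach infinitely many concepts equivalent to $\bot$, and so violate (H). Ours satisfy it. Theorem 1 thus holds whether (H) is read as a restriction on all operators or only as an assumption for the impossibility results.

**Limitations** The role depth argument names a particular concept that a given finite set of refinements misses. Counting shows only that $k$ proper refinements of $\top$ miss at least one of $Q_1,\dots,Q_{k+1}$. As in the original proof, the example operators establish existence and are not meant for practical learning.

## 6 Related work

The closest work is that of Lehmann and Hitzler (2010), with earlier versions in Lehmann (2006) and Lehmann and Hitzler (2007). We know of no independent proof of the classification. Several of our ingredients are theirs:

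- The concepts $Q_n$ appear in their Lemma 1, where they are used one at a time against concepts of bounded role depth.
- Proposition 2 follows the pigeonhole argument of their Proposition 7, with the $Q_n$ as the incomparable family.
- Proposition 3 adapts their examples, including the padding with $\top$, to a list of equivalence class representatives.

Our contribution is to use the $Q_n$ in pairs, which removes the model theory, and to reduce the classification to that observation.

Turning a strictly descending sequence into pairwise disjoint non-zero elements, here the $\neg Q_n$, is a standard device for Boolean algebras. So is the splitting argument in Remark 1 (see Koppelberg 1989).

A closely related argument occurs in the study of characterisation by examples. The concepts $\neg Q_n$ express that an element has height exactly $n$. Such formulas are used by ten Cate and Koudijs (2024) for modal logic and by ten Cate et al. (2024) for DLs. Ten Cate and Koudijs also show, by counting, that a finite characterisation of $\bot$ leaves only finitely many inequivalent formulas. Proposition 1 and Remark 1 are analogues of that result for refinement operators.

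For clauses under $\theta$-subsumption, van der Laag and Nienhuys-Cheng (1994) proved that no operator is *ideal*, that is, finite, proper and complete. The first step of Proposition 1, that the immediate refinements must between them subsume all strictly smaller concepts, is familiar from this line of work. It also underlies the link between ideal operators and finite frontiers in ten Cate et al. (2023). For $\mathcal{EL}$, which has neither negation nor disjunction, an ideal downward operator does exist (Lehmann and Haase 2009).

## 7 Conclusions and further work

The classification of refinement operators rests on little more than the fact that concepts, up to equivalence, form a countably infinite Boolean algebra. Infinity yields Lemma 1 and with it both impossibility results, while countability yields the examples. It would be useful to know which languages without full negation contain a family as in Lemma 1, since Propositions 1 and 2 apply to any language with $\top$ and $\bot$ that does.
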